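# ON THE UNIQUENESS AND ASYMPTOTIC NORMALITY OF MULTIVARIATE S-ESTIMATORS AT LOG-CONCAVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The central limit theorem for S-estimators of multivariate location and covariance assumes that the S-functional is unique and that a certain derivative is nonsingular. We determine exactly when these hypotheses hold at a log-concave distribution on $\mathbb R^p$, $p\ge2$, without any symmetry. We require $\rho$ to be smooth, with $\sup\rho-\rho(d)$ log-concave in $d^2$. Both hypotheses then hold unless the density is constant on an ellipsoid of sufficiently large probability, in which case the estimator is not $n^{1/2}$-consistent. For Tukey's biweight with breakdown parameter at most $\frac12$ this exception never occurs. That estimator is therefore asymptotically normal at every log-concave distribution, and at every distribution close enough to one in total variation. At these distributions it is also, for large samples, the only solution of the corresponding M-estimator equations.

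*Key words and phrases.* S-estimators, M-estimators, log-concave distributions, uniqueness, asymptotic normality, influence function.

**1. Introduction and preliminaries.** S-estimators go back to Rousseeuw and Yohai (1984), and their multivariate version to Davies (1987) and Lopuhaä (1989). Lopuhaä showed that they solve equations of M-estimator type and deduced asymptotic normality (his Theorem 4.1) and the influence function (his Theorem 3.3). Both theorems assume that the population problem has a unique solution and that the expected score has a nonsingular derivative there. He also pointed out that the M-estimator equations may have many other solutions.

These hypotheses are hard to check, because the problem is not convex. Davies (1987) proved uniqueness at unimodal elliptical distributions, and Lopuhaä (1989) computed the derivative in that case. Tatsuoka and Tyler (2000) extended uniqueness to affine images of densities that are invariant under sign changes and permutations of the coordinates and satisfy a Schur-concavity condition. They also gave symmetric unimodal distributions at which the minimum volume ellipsoid is not unique. Lopuhaä, Gares and Ruiz-Gazen (2023) allow less smooth $\rho$ and structured covariances, but at general distributions they still assume uniqueness and nonsingularity. We know of no earlier result that verifies the hypotheses for a general class of skewed distributions in dimension $p\geq2$.

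In this paper we settle the question for all log-concave distributions, for a class of functions $\rho$ that contains the biweight and the translated biweight. We give a necessary and sufficient condition for uniqueness, and another for nonsingularity, which is also necessary and sufficient for asymptotic normality at rate $n^{1/2}$. Under the latter condition the S-minimization problem and the M-estimator equations have one and the same solution, and this persists in a weak neighbourhood of the distribution.

The method comes from convex geometry. Cordero-Erausquin, Fradelizi and Maurey (2004) proved that the Gaussian measure of $e^{\tau\mathbf A}K$ is log-concave in $\tau$ for symmetric convex sets $K$ and diagonal $\mathbf A$. This is called the (B)-property. Cordero-Erausquin and Rotem (2023) extended it to rotationally invariant measures, and their work essentially contains the centrally symmetric case of our Theorem 3.1. Artstein-Avidan and Katzin (2018) connected the (B)-property with uniqueness of the ellipsoid of given volume that has the largest intersection with a symmetric convex body.

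We follow the $L^2$ method of the first two papers. Cordero-Erausquin and Rotem use a weighted Poincaré inequality for odd functions, which requires symmetry. We obtain such an inequality for all functions by applying the method to the integral of the kernel, and we remove the remaining linear terms by optimizing over the location. The proofs are collected in the Appendix.

Throughout, $p\ge2$. Let $\mathrm{PDS}(p)$ be the set of positive definite symmetric $p\times p$ matrices and $\Theta=\mathbb R^p\times\mathrm{PDS}(p)$. For $\theta=(\mathbf t,\mathbf C)\in\Theta$ put
$$d^2(\mathbf x;\theta)=(\mathbf x-\mathbf t)^T\mathbf C^{-1}(\mathbf x-\mathbf t).$$
A distribution $F$ is *log-concave* if it has a density $f=e^{-V}$ with $V:\mathbb R^p\to(-\infty,\infty]$ convex. Such a density is bounded, and we take it upper semicontinuous. We use the theorem of Prékopa (1973) that marginals, and hence convolutions, of log-concave functions are log-concave.

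**2. Definitions.**

2.1. *S-estimators.* The conditions on $\rho:\mathbb R\to[0,\infty)$ in Lopuhaä (1989) are the following.

(R1) $\rho$ is even, $\rho(0)=0$, and $\psi=\rho'$ exists and is continuous.

(R2) For some $0<c_0<\infty$, $\rho$ increases strictly on $[0,c_0]$ and equals a constant $a_0$ on $[c_0,\infty)$.

(R3) $\psi'(d)$ and $u(d)=\psi(d)/d$ are bounded and continuous.

Fix $0<b_0<a_0$ and put $r=b_0/a_0$. For $r\le\frac12$ this ratio is the limiting breakdown point [Lopuhaä and Rousseeuw (1991)].

DEFINITION 2.1. For a distribution $P$, problem $(\mathscr P_P)$ is to minimize $\det(\mathbf C)$ over all $\theta\in\Theta$ with
$$\int\rho(d(\mathbf x;\theta))\,dP(\mathbf x)\le b_0. \tag{2.1}$$
If the solution is unique, it is the S-functional $\mathbf S(P)$. An S-estimator $\theta_n$ is a solution for the empirical distribution $P_n$ of an independent sample $X_1,\dots,X_n$.

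By continuity, (2.1) is an equality at every solution.

2.2. *M-estimator equations.* With $d=d(\mathbf x;\theta)$, define $\Psi=(\Psi_1,\Psi_2)$ by
$$\begin{aligned}\Psi_1(\mathbf x,\theta)&=u(d)(\mathbf x-\mathbf t),\\ \Psi_2(\mathbf x,\theta)&=p\,u(d)(\mathbf x-\mathbf t)(\mathbf x-\mathbf t)^T-\{\psi(d)d-\rho(d)+b_0\}\mathbf C.\end{aligned}$$
Every solution of $(\mathscr P_P)$ satisfies
$$\lambda_P(\theta):=\int\Psi(\mathbf x,\theta)\,dP(\mathbf x)=\mathbf 0. \tag{2.2}$$
Under (R1)–(R3), $\Psi$ and $\partial\Psi/\partial\theta$ are continuous in $(\mathbf x,\theta)$, and bounded when $\theta$ stays in a compact set [Lopuhaä (1989), Lemma 3.3].

2.3. *The kernel.* Put
$$k(y)=a_0-\rho(\sqrt{2y}),\qquad J_P(\theta)=\int k\big(\tfrac12d^2(\mathbf x;\theta)\big)\,dP(\mathbf x),\qquad J_0=a_0-b_0 .$$
Then (2.1) reads $J_P(\theta)\ge J_0$. We need one further condition.

(R4) $k$ is log-concave on $[0,\infty)$. Equivalently, $u(d)/(a_0-\rho(d))$ is nondecreasing on $(0,c_0)$.

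Together with (R2), this gives $u>0$ on $(0,c_0)$. With $U$ uniform on the unit ball of $\mathbb R^p$, define
$$\bar k=1-\mathbb E\rho(c_0\|U\|)/a_0\in(0,1).$$

EXAMPLE 2.1 (Tukey's biweight). Here $a_0-\rho(d)=a_0(1-d^2/c_0^2)_+^3$. Conditions (R1)–(R4) hold, and
$$\bar k=\frac{48}{(p+2)(p+4)(p+6)}\le\frac14 .$$

EXAMPLE 2.2 (Translated biweight). Rocke (1996) takes $u(d)=\{1-(d-M)_+^2/c^2\}_+^2$ for $d\ge0$. Since $(\sqrt{2y}-M)_+^2$ is convex in $y$, the function $-k'(y)=u(\sqrt{2y})$ is log-concave. Hence so is its tail integral $k$, and (R1)–(R4) hold.

**3. S-functionals at log-concave distributions.** For $\mathbf C_0,\mathbf C_1\in\mathrm{PDS}(p)$ consider the geodesic
$$\mathbf C_\tau=\mathbf C_0^{1/2}\big(\mathbf C_0^{-1/2}\mathbf C_1\mathbf C_0^{-1/2}\big)^\tau\mathbf C_0^{1/2},\qquad\tau\in\mathbb R .$$
If $\det(\mathbf C_0)=\det(\mathbf C_1)$, the determinant is constant along it. The basic result needs no smoothness.

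THEOREM 3.1. *Let $F$ be log-concave. Let $k:[0,\infty)\to[0,\infty)$ be nonincreasing, log-concave and positive near $0$, with bounded support. Then*
$$\tau\mapsto\log\sup_{\mathbf t}J_F(\mathbf t,\mathbf C_\tau)$$
*is concave on $\mathbb R$, for all $\mathbf C_0,\mathbf C_1\in\mathrm{PDS}(p)$.*

The kernel may be an indicator, as it is for the minimum volume ellipsoid. Thus the largest probability of a translate of an ellipsoid is log-concave along geodesics.

A flat top of the density can destroy uniqueness, since a small ellipsoid can move inside it. Let $\pi(F)$ be the largest probability of an ellipsoid contained in the compact convex set $\{f=\max f\}$, with $\pi(F)=0$ if this set has no interior. The next theorem shows that there is no other obstruction.

THEOREM 3.2. *Let $\rho$ satisfy* (R1)–(R4) *and let $F$ be log-concave. Then $(\mathscr P_F)$ has a solution, and the following hold.*

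(i) *The solutions of $(\mathscr P_F)$ are precisely the zeros of $\lambda_F$ in $\Theta$.*

(ii) *The solution is unique if and only if $\bar k\,\pi(F)\le1-r$.*

(iii) *The derivative of $\lambda_F$ at the solution is nonsingular if*
$$\bar k\,\pi(F)<1-r. \tag{3.1}$$
*If* (3.1) *fails, the derivative is singular at every solution.*

Condition (3.1) holds for every $r$ if $f$ has a single mode. Part (iii) rests on a curvature bound whose constant does not depend on $p$. By affine equivariance we may state it for a solution equal to $(\mathbf 0,\mathbf I)$.

PROPOSITION 3.3. *In the setting of Theorem* 3.2, *let $(\mathbf 0,\mathbf I)$ be a zero of $\lambda_F$. Put*
$$\gamma=\frac1p\,\mathbb E_F\psi(\|X\|)\|X\|,\qquad\delta=J_0-\gamma .$$
*For $\mathbf a\in\mathbb R^p$ and symmetric $\mathbf A$ with trace zero, let*
$$Q(\mathbf a,\mathbf A)=\frac{d^2}{d\tau^2}\,\mathbb E_F\rho\big(\|e^{\tau\mathbf A}X+\tau\mathbf a\|\big)\Big|_{\tau=0}.$$
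*Then $\gamma>0$, $\delta\ge0$ and*
$$Q(\mathbf a,\mathbf A)\ge\tfrac1{10}\min(\gamma,\delta)\operatorname{tr}(\mathbf A^2). \tag{3.2}$$
*Moreover, $Q$ is positive definite if and only if $f$ is not constant on $\{\|\mathbf x\|<c_0\}$, and in that case $\delta>0$.*

**4. Asymptotic normality and influence function.** The main theorem contains no hypothesis of uniqueness or nonsingularity.

THEOREM 4.1. *Let $\rho$ satisfy* (R1)–(R4). *There is a weakly open, affine invariant set $\mathscr U$ of distributions, containing every log-concave $F$ that satisfies* (3.1), *such that the following hold for each $P\in\mathscr U$.*

(i) *Equation* (2.2) *has exactly one solution in $\Theta$. It is the unique solution $\mathbf S(P)$ of $(\mathscr P_P)$, and the derivative $\Lambda$ of $\lambda_P$ at $\mathbf S(P)$ is nonsingular.*

(ii) *Let $X_1,X_2,\dots$ be independent with distribution $P$. With probability one, for all large $n$, the equations $\sum_{i=1}^n\Psi(X_i,\theta)=\mathbf 0$ have exactly one solution in $\Theta$, which is the S-estimator $\theta_n$. It is strongly consistent, and*
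$$n^{1/2}(\theta_n-\mathbf S(P))=-\Lambda^{-1}n^{-1/2}\sum_{i=1}^n\Psi(X_i,\mathbf S(P))+o_P(1).$$
*Hence $n^{1/2}(\theta_n-\mathbf S(P))$ converges in distribution to $N(\mathbf 0,\Lambda^{-1}\mathbf M\Lambda^{-T})$, where $\mathbf M$ is the covariance matrix of $\Psi(X_1,\mathbf S(P))$.*

(iii) *The influence function exists at every $\mathbf x$ and equals $-\Lambda^{-1}\Psi(\mathbf x,\mathbf S(P))$.*

Members of $\mathscr U$ need not have a density or any moments. By (ii), in large samples from such a distribution, any procedure that finds a root of the M-estimator equations has found the global minimizer of the determinant.

Condition (3.1) cannot be weakened.

THEOREM 4.2. *Let $\rho$ satisfy* (R1)–(R4), *and let the sample come from a log-concave $F$ for which* (3.1) *fails. Then, for any choice of S-estimators $\theta_n$, there is no $\theta_*\in\Theta$ such that $n^{1/2}(\theta_n-\theta_*)$ is bounded in probability.*

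**5. The biweight and related functions.** Since $\pi(F)\le1$, the usual choices of $\rho$ and $r$ leave no exceptional distribution.

COROLLARY 5.1. *Let $\rho$ satisfy* (R1)–(R4) *and suppose that $\bar k<1-r$. Then there is an $\varepsilon>0$, depending only on $p$, $\rho$ and $b_0$, such that* (i)–(iii) *of Theorem* 4.1 *hold for every $P$ at total variation distance less than $\varepsilon$ from some log-concave distribution.*

*The condition $\bar k<1-r$ is satisfied whenever $r\le\frac12$ and $u$ is nonincreasing on $[0,\infty)$. In particular, it is satisfied in Examples* 2.1 *and* 2.2 *for every $r\le\frac12$.*

The corollary covers skew-normal distributions, products of exponential or Gumbel distributions, Dirichlet distributions with parameters at least one, and uniform distributions on arbitrary convex bodies. It also covers their contamination by any fraction less than $\varepsilon$ of arbitrary outliers.

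REMARK 5.1. Exceptional distributions do occur for other $\rho$, even at $r=\frac12$. The functions $\rho(d)=1-(1-d^{2N})_+^3$ satisfy (R1)–(R4), and $\bar k\to1$ as $N\to\infty$. For large $N$, the solution at the uniform distribution on a ball is therefore not unique.

REMARK 5.2. The results of Davies (1987) and of Tatsuoka and Tyler (2000) allow heavy tails and do not require (R4), so they are not contained in ours. We do not know how far (R4) can be relaxed. The number $\varepsilon$ comes from a compactness argument and is not explicit.

## APPENDIX

Write $y=\|\mathbf x\|^2/2$. For a kernel $k$ and a function $f\geq0$, define measures on $\mathbb R^p$ by
$$d\nu=k(y)f(\mathbf x)\,d\mathbf x,\qquad d\mu=-k'(y)f(\mathbf x)\,d\mathbf x,$$
and let $|\nu|$ be the total mass of $\nu$. For scalar or vector-valued $h$ put
$$\operatorname{Var}_\mu(h)=\inf_c\int\|h-c\|^2d\mu,$$
and similarly for $\nu$. These variances are not normalized. We use three quadratic forms:
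$$\begin{aligned}
\mathcal R(H)&=\int\|\nabla H\|^2d\mu-\int k''(y)H^2f\,d\mathbf x+\frac1{|\nu|}\Big(\int H\,d\mu\Big)^2,\\
\mathcal B(H)&=\mathcal R(H)-\tfrac12\operatorname{Var}_\mu(\nabla H),\\
\mathcal D(h)&=\int\|\nabla h\|^2d\nu-\operatorname{Var}_\mu(h).
\end{aligned}$$
For a vector field, $\mathcal D$ is summed over the components.

Call $(k,f)$ a *smooth pair* if

- $f=e^{-V}$ is integrable, with $V\in C^\infty(\mathbb R^p)$ convex;
- $k=e^{-w}$, with $w\in C^\infty[0,\infty)$, $w'>0$, $w''\ge0$, and $w''=0$ for large $y$.

In the first lemma, test functions are smooth and grow at most polynomially, as do their gradients. The inequality $\mathcal R\ge0$ is a form of the variance inequality of Brascamp and Lieb (1976). Step 1 of the proof is the argument of Cordero-Erausquin, Fradelizi and Maurey (2004), who essentially proved $\mathcal B\ge0$ for $k(y)=e^{-y}$.

LEMMA A.1. *For a smooth pair, the forms $\mathcal R$, $\mathcal B$ and $\mathcal D$ are nonnegative. If $H(\mathbf x)=\mathbf x^T\mathbf A\mathbf x+\mathbf a^T\mathbf x$ with $\mathbf A$ symmetric, then*
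$$\mathcal B(H)\ge\tfrac1{10}\,m\operatorname{tr}(\mathbf A^2),\qquad m=\min_{\|\mathbf e\|=1}\min\{\mathcal D(\mathbf e^T\mathbf x),\operatorname{Var}_\mu(\mathbf e^T\mathbf x)\}. \tag{A.1}$$

PROOF. *Step* 1. Put $W=w(y)+V$ and $L\varphi=\Delta\varphi-\nabla W^T\nabla\varphi$. The functions $L\varphi$, $\varphi\in C_c^\infty$, are dense among the functions in $L^2(\nu)$ with integral zero. Indeed, let $\sigma\in L^2(\nu)$ be orthogonal to all of them. By elliptic regularity $\sigma$ is smooth and $L\sigma=0$. Hence
$$\int\|\nabla(\chi\sigma)\|^2d\nu=\int\sigma^2\|\nabla\chi\|^2d\nu,\qquad\chi\in C_c^\infty .$$
Taking cutoffs $\chi(\mathbf x/R)$ with $R\to\infty$ shows that $\sigma$ is constant.

Let $g$ be $w'(y)H$ minus its $\nu$-average. Since $d\mu=w'\,d\nu$ and $k''=(w'^2-w'')k$,
$$\mathcal R(H)=\int\big(w'\|\nabla H\|^2+w''H^2-g^2\big)\,d\nu .$$
For $\varphi\in C_c^\infty$, integration by parts gives
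$$\int(g+L\varphi)^2d\nu=\int\big(g^2-2\nabla g^T\nabla\varphi+\|\nabla^2\varphi\|^2+\nabla\varphi^T\nabla^2W\,\nabla\varphi\big)\,d\nu,$$
where the matrix norm is the Frobenius norm. Now $\nabla g=w'\nabla H+w''H\mathbf x$ and $\nabla^2W\ge w'\mathbf I+w''\mathbf x\mathbf x^T$. Completing two squares, we find that the right side is at least
$$-\mathcal R(H)+\int\|\nabla^2\varphi\|^2d\nu+\int\|\nabla\varphi-\nabla H\|^2d\mu+\int w''(\mathbf x^T\nabla\varphi-H)^2d\nu .$$
Drop the last term and let $L\varphi\to-g$ in $L^2(\nu)$. This yields
$$\mathcal R(H)\ge\inf_{\varphi\in C_c^\infty}\Big\{\int\|\nabla^2\varphi\|^2d\nu+\int\|\nabla\varphi-\nabla H\|^2d\mu\Big\}\ge0. \tag{A.2}$$

*Step* 2. Let $K(y)=\int_y^\infty k(s)\,ds$. This function is log-concave, strictly decreasing and eventually exponential, so $(K,f)$ is again a smooth pair. Denote its forms by $\mathcal R_K$ and $\mathcal B_K$. The measure $\mu$ of this new pair is our $\nu$, and $K''f\,d\mathbf x=d\mu$. If $\bar h$ is the $\nu$-average of $h$, it follows that
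$$\mathcal D(h)\ge\int\|\nabla h\|^2d\nu-\int(h-\bar h)^2d\mu=\mathcal R_K(h-\bar h). \tag{A.3}$$
By Step 1 for $(K,f)$, we get $\mathcal D\ge0$.

*Step* 3. Put $\eta=\nabla\varphi$ in (A.2). The expression in braces is at least
$$\mathcal D(\eta)+\operatorname{Var}_\mu(\eta)+\operatorname{Var}_\mu(\eta-\nabla H).$$
The parallelogram law then gives
$$\mathcal B(H)\ge\inf_\eta\big\{\mathcal D(\eta)+2\operatorname{Var}_\mu(\eta-\tfrac12\nabla H)\big\}\ge0. \tag{A.4}$$
This holds for every smooth pair. Combining $\mathcal B_K\ge0$ with (A.3), we obtain
$$\mathcal D(h)\ge\tfrac12\operatorname{Var}_\nu(\nabla h). \tag{A.5}$$

*Step* 4. For the quadratic $H$ we have $\frac12\nabla H=\mathbf A\mathbf x+\frac12\mathbf a$. Let $h$ be a component of $\eta$ and $\mathbf b^T$ the corresponding row of $\mathbf A$. Put
$$D=\mathcal D(h),\qquad S=\operatorname{Var}_\mu(h-\mathbf b^T\mathbf x).$$
Let $\mathbf c$ be the $\nu$-average of $\nabla h$ and $h_1=h-\mathbf c^T\mathbf x$. By (A.5),
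$$\mathcal D(h_1)+\operatorname{Var}_\mu(h_1)=\operatorname{Var}_\nu(\nabla h)\le2D .$$
Since $\mathcal D^{1/2}$ and $\operatorname{Var}_\mu^{1/2}$ are seminorms,
$$m^{1/2}\|\mathbf c\|\le D^{1/2}+\mathcal D(h_1)^{1/2},\qquad m^{1/2}\|\mathbf b-\mathbf c\|\le S^{1/2}+\operatorname{Var}_\mu(h_1)^{1/2}.$$
Adding these gives $m^{1/2}\|\mathbf b\|\le3D^{1/2}+S^{1/2}$, so $m\|\mathbf b\|^2\le10(D+2S)$. Sum over the components and use (A.4). □

The connection with $J_F$ is as follows. Let $\mathbf a(\tau)$ be a smooth curve with $\mathbf a(0)=\mathbf 0$ and $\mathbf a'(0)=\mathbf a$, and put
$$j(\tau)=\int k\big(\tfrac12\|e^{\tau\mathbf A}\mathbf x+\mathbf a(\tau)\|^2\big)f\,d\mathbf x .$$
At $\tau=0$, the first derivative of the argument of $k$ is $H=\mathbf x^T\mathbf A\mathbf x+\mathbf a^T\mathbf x$. Its second derivative is $\|\mathbf A\mathbf x+\mathbf a\|^2+\|\mathbf A\mathbf x\|^2+\mathbf x^T\mathbf a''(0)$. If $\int\mathbf x\,d\mu=\mathbf 0$, the $\mu$-integral of the second derivative is
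$$\int\big(2\|\mathbf A\mathbf x\|^2+\|\mathbf a\|^2\big)d\mu=\int\|\nabla H\|^2d\mu-\tfrac12\operatorname{Var}_\mu(\nabla H).$$
Therefore
$$\int\mathbf x\,d\mu=\mathbf 0\quad\Longrightarrow\quad(\log j)''(0)=-\mathcal B(H)/|\nu| . \tag{A.6}$$
This calculation is valid for smooth pairs. It is also valid under (R1)–(R4), because $\kappa(\mathbf x)=a_0-\rho(\|\mathbf x\|)$ is then a $C^2$ function with compact support.

LEMMA A.2. *Let $k$ be as in Theorem* 3.1 *and let $f$ be a log-concave density. There are smooth pairs $(k_n,f_n)$ such that $f_ne^{\|\mathbf x\|^2/n}$ is log-concave, $f_n\le\max f$, $f_n\to f$ almost everywhere and in $L^1$, and*
$$\int_0^\infty(1+y)^N|k_n-k|\,dy\to0\quad\text{for every }N. \tag{A.7}$$
*If $k$ comes from a function $\rho$ satisfying* (R1)–(R4), *then* (A.7) *also holds for the first two derivatives.*

PROOF. Let $f_n$ be the convolution of $f$ with the $N(\mathbf 0,\mathbf I/n)$ density, multiplied by $e^{-\|\mathbf x\|^2/n}$.

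Extend $w=-\log k$ linearly to $y<0$, with slope $w'(0+)$. For $n>w'(0+)$, let $w_n$ be the largest convex minorant of $w$ with slopes at most $n$. Then $e^{-w_n}$ decreases to $k$, except possibly at one point, and dominated convergence gives (A.7) for $e^{-w_n}$.

Under (R1)–(R4), $w_n$ equals $w$ up to a point $y_n$ with $w'(y_n)=n$ and is linear afterwards. Moreover, $y_n\uparrow c_0^2/2$. The weighted integrals over $(y_n,\infty)$ of $e^{-w_n}$ and of its first two derivatives are $O(nk(y_n))$, and $nk(y_n)=|k'(y_n)|\to0$. This gives (A.7) for the derivatives. In this case $w_n'$ is absolutely continuous, being monotone, continuous and piecewise $C^1$.

Finally, mollify $w_n$ with a sufficiently narrow symmetric kernel and add a sufficiently small positive multiple of $y$. This produces a smooth pair and preserves the stated convergences. □

Since $p\ge2$, (A.7) implies $L^1$ convergence with polynomial weights on $\mathbb R^p$. Consequently Lemma A.1 remains true for a log-concave density $f$ and a kernel given by (R1)–(R4), provided $|\nu|>0$. The measures then have compact support, so by mollification the forms are nonnegative on all $C^1$ functions.

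PROOF OF THEOREM 3.1. After a linear change of variables, $\mathbf C_\tau=e^{-2\tau\mathbf A}$ with $\mathbf A$ symmetric. Let $J_n$ be the integral $J_F$ computed with the pair $(k_n,f_n)$ of Lemma A.2. Then
$$|J_n-J_F|(\mathbf t,\mathbf C)\le(\max f)\det(\mathbf C)^{1/2}\int|k_n(y)-k(y)|\,d\mathbf x+k(0)\int|f_n-f|\,d\mathbf x .$$
The bound tends to zero and does not involve $\mathbf t$. It therefore suffices to prove the theorem for $J_n$.

Fix $\tau$. For small $\epsilon>0$, the integrand of $J_n(\mathbf t,\mathbf C_\tau)$ is $\exp\{-\epsilon\|\mathbf x\|^2-\epsilon\|\mathbf x-\mathbf t\|^2\}$ times a function that is log-concave in $(\mathbf x,\mathbf t)$. Because
$$\|\mathbf x\|^2+\|\mathbf x-\mathbf t\|^2=2\|\mathbf x-\tfrac12\mathbf t\|^2+\tfrac12\|\mathbf t\|^2,$$
Prékopa's theorem shows that $\log J_n$ is strongly concave in $\mathbf t$. Its maximizer $\mathbf t(\tau)$ is thus unique, and smooth in $\tau$ by the implicit function theorem.

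Given $\tau_0$, take $e^{\tau_0\mathbf A}(\mathbf x-\mathbf t(\tau_0))$ as the new variable. We again have a smooth pair, and $J_n(\mathbf t(\tau_0+\tau),\mathbf C_{\tau_0+\tau})$ has the form $j(\tau)$. Stationarity in $\mathbf t$ means that $\int\mathbf x\,d\mu=\mathbf 0$. By (A.6) and Lemma A.1, $(\log j)''(0)\le0$. □

From now on (R1)–(R4) are in force. Write $\lambda_P=(\lambda_1,\lambda_2)$. Direct calculation gives
$$\begin{gathered}\frac{\partial J_P}{\partial\mathbf t}=\mathbf C^{-1}\lambda_1,\qquad J_0-J_P=\frac1p\operatorname{tr}(\mathbf C^{-1}\lambda_2),\\ \frac{d}{d\tau}J_P(\mathbf t,\mathbf C+\tau\dot{\mathbf C})\Big|_{\tau=0}=\frac1{2p}\operatorname{tr}(\mathbf C^{-1}\dot{\mathbf C}\mathbf C^{-1}\lambda_2)\quad\text{if }\operatorname{tr}(\mathbf C^{-1}\dot{\mathbf C})=0.\end{gathered} \tag{A.8}$$
So $\lambda_P(\theta)=\mathbf 0$ if and only if $J_P(\theta)=J_0$ and $\theta$ is a stationary point of $J_P$ at fixed determinant. Explicitly, with $Z=\mathbf C^{-1/2}(X-\mathbf t)$ and $X\sim P$, this means
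$$\mathbb Eu(\|Z\|)Z=\mathbf 0,\qquad p\,\mathbb Eu(\|Z\|)ZZ^T=\mathbb E\psi(\|Z\|)\|Z\|\;\mathbf I,\qquad\mathbb E\rho(\|Z\|)=b_0 . \tag{A.9}$$
A solution of $(\mathscr P_P)$ maximizes $J_P$ at fixed determinant, since a point with $J_P>J_0$ could be shrunk slightly. This proves (2.2).

LEMMA A.3. *Let $F$ have a density and let $P_j\to F$ weakly. For all large $j$, the pairs $(\mathbf B,\mathbf v)$ with $\mathbf B$ symmetric nonnegative definite and $\int\kappa(\mathbf B\mathbf x-\mathbf v)\,dP_j\ge J_0$ lie in one fixed bounded set, and $(\mathscr P_{P_j})$ has a solution.*

PROOF. Any such pair satisfies $P_j(\|\mathbf B\mathbf x-\mathbf v\|\le c_0)\ge1-r$. Suppose that the norms of such pairs tend to infinity along a subsequence. Divide by the norms and pass to a limit $(\mathbf B,\mathbf v)\ne\mathbf 0$. The portmanteau theorem gives $F(\mathbf B\mathbf x=\mathbf v)\ge1-r$, which is impossible for a distribution with a density.

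For large $j$ the set of pairs is therefore compact. It contains $(s\mathbf I,\mathbf 0)$ for small $s>0$, so $\det(\mathbf B)$ attains a positive maximum on it. Then $\mathbf C=\mathbf B^{-2}$ and $\mathbf t=\mathbf B^{-1}\mathbf v$ solve $(\mathscr P_{P_j})$. □

PROOF OF PROPOSITION 3.3. Let $\Omega=\{\|\mathbf x\|<c_0\}$. Equations (A.9) say that
$$|\nu|=J_0,\qquad\int\mathbf x\,d\mu=\mathbf 0,\qquad\int\mathbf x\mathbf x^Td\mu=\gamma\mathbf I .$$
Since $J_0>0$, we have $F(\Omega)>0$ and hence $\gamma>0$. For every unit vector $\mathbf e$,
$$\operatorname{Var}_\mu(\mathbf e^T\mathbf x)=\gamma,\qquad\mathcal D(\mathbf e^T\mathbf x)=\delta,$$
so $\delta\ge0$. If $\operatorname{tr}\mathbf A=0$, then $j'(0)=-\int H\,d\mu=0$, and (A.6) gives $Q(\mathbf a,\mathbf A)=\mathcal B(H)$. Now (3.2) follows from (A.1).

We use twice the fact that a zero of a nonnegative quadratic form is orthogonal to every vector in the associated bilinear form.

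Suppose that $\delta=0$. Then $\mathcal D(x_i)=0$ for each $i$, so for $\chi\in C_c^1(\Omega)$,
$$0=\mathcal D(x_i,\chi)=\int\partial_i\chi\,d\nu-\int x_i\chi\,d\mu=\int f\,\partial_i(\kappa\chi)\,d\mathbf x .$$
As $\kappa>0$ on $\Omega$, the distributional gradient of $f$ vanishes on $\Omega$. Thus $f$ is constant there.

Now let $f$ be nonconstant on $\Omega$, so that $\delta>0$, and suppose that $Q(\mathbf a,\mathbf A)=0$. By (3.2), $\mathbf A=\mathbf 0$. Hence $\mathcal R(\mathbf a^T\mathbf x)=Q(\mathbf a,\mathbf 0)=0$, and for $\chi\in C_c^1(\Omega\setminus\{\mathbf 0\})$,
$$0=\mathcal R(\mathbf a^T\mathbf x,\chi)=-\int f\,\mathbf a^T\nabla\{k'(y)\chi\}\,d\mathbf x .$$
The function $k'(y)$ is $C^1$ and nonzero on $\Omega\setminus\{\mathbf 0\}$. So $\int f\,\mathbf a^T\nabla\sigma\,d\mathbf x=0$ for all $\sigma\in C_c^1(\Omega\setminus\{\mathbf 0\})$. The $C^1$ function $\kappa(\mathbf x)\mathbf a^T\mathbf x$ vanishes at $\mathbf 0$ and on $\partial\Omega$. By cutting off near these sets we can approximate it by such functions $\sigma$, with gradients converging in $L^1$. Since $f$ is bounded,
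$$0=\int f\,\mathbf a^T\nabla\{\kappa\,\mathbf a^T\mathbf x\}\,d\mathbf x=\|\mathbf a\|^2|\nu|-\int(\mathbf a^T\mathbf x)^2d\mu=\delta\|\mathbf a\|^2 .$$
Thus $\mathbf a=\mathbf 0$, and $Q$ is positive definite.

Conversely, if $f$ is constant on $\Omega$, then $Q(\mathbf a,\mathbf 0)=-\int f\,(\mathbf a^T\nabla)^2\kappa\,d\mathbf x=0$ for every $\mathbf a$. □

PROOF OF THEOREM 3.2. Existence follows from Lemma A.3 with $P_j=F$.

(i) We know that solutions are zeros. Conversely, let $\theta_0=(\mathbf t_0,\mathbf C_0)$ be a zero of $\lambda_F$. The function $J_F(\cdot,\mathbf C_0)$ is log-concave, and it is positive and stationary at $\mathbf t_0$. It is therefore maximal at $\mathbf t_0$.

Take any $\mathbf C_1$ with $\det(\mathbf C_1)=\det(\mathbf C_0)$. The concave function
$$\phi(\tau)=\log\sup_{\mathbf t}J_F(\mathbf t,\mathbf C_\tau)$$
lies above $\log J_F(\mathbf t_0,\mathbf C_\tau)$ and touches it at $\tau=0$, where the latter has derivative zero. Every supergradient of $\phi$ at $0$ must then be zero, so $\phi(1)\le\phi(0)$. Thus $J_F\le J_0$ at all points with determinant $\det(\mathbf C_0)$.

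Suppose that some $(\mathbf t,\mathbf C)$ with smaller determinant had $J_F\ge J_0$. Multiply $\mathbf C$ by the constant larger than one that makes its determinant $\det(\mathbf C_0)$. By (R2) this increases $J_F$ strictly, which is a contradiction. So $\theta_0$ solves $(\mathscr P_F)$.

*The flat case.* Let $E_\theta=\{\mathbf x:d(\mathbf x;\theta)\le c_0\}$. For every $\theta$,
$$J_F(\theta)\le a_0\bar k\,(\max f)\operatorname{vol}(E_\theta), \tag{A.10}$$
with equality if and only if $E_\theta\subset\{f=\max f\}$.

Suppose that $f$ is constant in the interior of $E_\theta$ for some solution $\theta$. The constant is positive, and by log-concavity it equals $\max f$. Then $1-r=\bar kF(E_\theta)\le\bar k\pi(F)$, so (3.1) fails.

Conversely, if (3.1) fails, the set $\{f=\max f\}$ contains an ellipsoid of probability $(1-r)/\bar k$. By (A.10), the solutions of $(\mathscr P_F)$ correspond exactly to these ellipsoids. If $\bar k\pi(F)>1-r$, there are infinitely many of them. If $\bar k\pi(F)=1-r$, there is exactly one, because a convex body has a unique inscribed ellipsoid of maximal volume [John (1948)].

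By Proposition 3.3, we conclude that $Q$ is positive definite at every solution if (3.1) holds, and singular at every solution otherwise.

(iii) Standardize a solution to $(\mathbf 0,\mathbf I)$. Use the coordinates $(\mathbf a,\mathbf A,s)$, with $\operatorname{tr}\mathbf A=0$, defined by
$$d(\mathbf x;\theta)=e^{-s}\|e^{\mathbf A}\mathbf x+\mathbf a\| .$$
By (A.8), the vector $(\nabla_{(\mathbf a,\mathbf A)}J_F,\;J_F-J_0)$ is the image of $\lambda_F$ under an invertible linear map that depends continuously on $\theta$. Its derivative at the origin is block triangular. The diagonal blocks are the matrix of $-Q$ and $\partial J_F/\partial s=p\gamma>0$. Since $\lambda_F$ vanishes at the solution, its derivative there is nonsingular exactly when $Q$ is.

(ii) It remains to prove uniqueness under (3.1). A solution $\theta_0=(\mathbf t_0,\mathbf C_0)$ is then a strict local maximizer of $J_F$ at fixed determinant. By log-concavity in $\mathbf t$, the point $\mathbf t_0$ is the only maximizer of $J_F(\cdot,\mathbf C_0)$.

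Suppose there is a solution with $\mathbf C_1\ne\mathbf C_0$. By Theorem 3.1, $\sup_{\mathbf t}J_F(\mathbf t,\mathbf C_\tau)=J_0$ for $0\le\tau\le1$. These suprema are attained at points $\mathbf t_\tau$ in a bounded set. Every limit point of $\mathbf t_\tau$ as $\tau\downarrow0$ maximizes $J_F(\cdot,\mathbf C_0)$, so $\mathbf t_\tau\to\mathbf t_0$. This contradicts the strictness of the local maximum. □

PROOF OF THEOREM 4.1. Let $F$ be log-concave and satisfy (3.1). Put $\theta_0=\mathbf S(F)$ and let $\Lambda_0$ be the derivative of $\lambda_F$ at $\theta_0$.

*Step* 1. We show that if $P_j\to F$ weakly and $\lambda_{P_j}(\theta_j)=\mathbf 0$, then $\theta_j\to\theta_0$. By Lemma A.3, every subsequence has a further subsequence along which
$$(\mathbf C_j^{-1/2},\mathbf C_j^{-1/2}\mathbf t_j)\to(\mathbf B,\mathbf v).$$
The integrands in (A.9) are bounded and continuous, so (A.9) holds for $Z=\mathbf BX-\mathbf v$ with $X\sim F$.

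The support of $\|Z\|$ is an interval, and $0<\mathbb E\rho(\|Z\|)<a_0$. Hence $\|Z\|$ falls in $(0,c_0)$ with positive probability. It follows that $\mathbb Eu(\|Z\|)>0$ and $\mathbb E\psi(\|Z\|)\|Z\|>0$.

If $\mathbf B\mathbf e=\mathbf 0$ for a unit vector $\mathbf e$, then $\mathbf e^TZ$ is constant. By the first equation of (A.9) the constant is zero, which contradicts the second equation. So $\mathbf B$ is nonsingular, and the limit defines a zero of $\lambda_F$. By Theorem 3.2 that zero is $\theta_0$.

*Step* 2. The derivative $\lambda_P'(\theta)$ is jointly continuous in $(P,\theta)$, for the weak topology on $P$. Using this, Step 1 and Lemma A.3, choose a closed ball $N\subset\Theta$ about $\theta_0$ and an open neighbourhood $\mathscr U_F$ of $F$ such that, for $P\in\mathscr U_F$:

- $\Lambda_0^{-1}\lambda_P'(\theta)$ is within $\frac12$ of the identity in operator norm, for all $\theta\in N$;
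- all zeros of $\lambda_P$ lie in $N$;
- $(\mathscr P_P)$ has a solution.

The first property makes $\lambda_P$ injective on $N$, with nonsingular derivative. Since every solution of $(\mathscr P_P)$ is a zero, (i) holds on $\mathscr U_F$.

*Step* 3. For $P,P'\in\mathscr U_F$, let $\bar\Lambda$ be the average of $\lambda_{P'}'$ along the segment from $\mathbf S(P)$ to $\mathbf S(P')$. By Step 2, $\bar\Lambda$ is invertible with uniformly bounded inverse, and
$$\mathbf S(P')-\mathbf S(P)=-\bar\Lambda^{-1}\int\Psi(\mathbf x,\mathbf S(P))\,dP'(\mathbf x). \tag{A.11}$$
If $P'\to P$ weakly, the integral tends to zero. Hence $\mathbf S(P')\to\mathbf S(P)$ and $\bar\Lambda\to\Lambda$.

With probability one, $P_n\to P$ weakly, so $P_n\in\mathscr U_F$ for all large $n$. Part (i) for $P_n$, (A.11) and the central limit theorem give (ii). To obtain (iii), take $P'=(1-h)P+h\Delta_{\mathbf x}$ in (A.11), where $\Delta_{\mathbf x}$ is the point mass at $\mathbf x$, and let $h\downarrow0$.

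All assertions are affine equivariant. We may therefore take for $\mathscr U$ the union of all affine images of the sets $\mathscr U_F$. □

PROOF OF THEOREM 4.2. Suppose that $n^{1/2}(\theta_n-\theta_*)$ is bounded in probability. Since $\lambda_{P_n}(\theta_n)=\mathbf 0$, we get $\lambda_F(\theta_*)=\mathbf 0$. Standardize $\theta_*$ to $(\mathbf 0,\mathbf I)$. By Theorem 3.2 and its proof, $\Lambda=\lambda_F'(\theta_*)$ is singular and $f$ is a positive constant on $\Omega$. A Taylor expansion gives
$$n^{-1/2}\sum_{i=1}^n\Psi(X_i,\theta_*)=-\Lambda\,n^{1/2}(\theta_n-\theta_*)+o_P(1).$$
Let $\ell$ be a nonzero linear functional that vanishes on the range of $\Lambda$. Applying $\ell$ and the central limit theorem, we see that $\ell(\Psi(X_1,\theta_*))=0$ almost surely. Thus, for some $(\mathbf a,\mathbf A,c)\ne\mathbf 0$ with $\mathbf A$ symmetric and $\operatorname{tr}\mathbf A=0$,
$$u(\|\mathbf x\|)(\mathbf a^T\mathbf x+\mathbf x^T\mathbf A\mathbf x)+c\{\rho(\|\mathbf x\|)-b_0\}=0,\qquad\mathbf x\in\Omega .$$
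Averaging over spheres gives $c=0$. Since $u>0$ on $(0,c_0)$, also $\mathbf a=\mathbf 0$ and $\mathbf A=\mathbf 0$. This is a contradiction. □

PROOF OF COROLLARY 5.1. If $\bar k<1-r$, every log-concave distribution satisfies (3.1).

The log-concave distributions with mean $\mathbf 0$ and covariance $\mathbf I$ form a weakly compact set. Indeed, they are tight, their fourth moments are uniformly bounded, and a weak limit that is not supported on a hyperplane again has a log-concave density [Borell (1974)]. The open set $\mathscr U$ therefore contains all distributions within some Prokhorov distance $\varepsilon>0$ of this set. Total variation distance dominates Prokhorov distance and is affine invariant, and $\mathscr U$ is affine invariant. This proves the first assertion.

If $u$ is nonincreasing, then $k$ is convex, so $k(y)\le a_0(1-2y/c_0^2)$ on $[0,c_0^2/2]$. The inequality is strict just below the right endpoint, because $k'(c_0^2/2)=0$. Hence
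$$\bar k<\mathbb E(1-\|U\|^2)=\frac2{p+2}\le\frac12,$$
which gives $\bar k<1-r$ for $r\le\frac12$. □
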